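# Branching Dual Averaging for Stochastic Learning and Online Optimization with Nonconvex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic learning and online optimization with Lipschitz convex losses on a bounded domain and an arbitrary known regularizer, which may be nonconvex, discontinuous, or the indicator of a discrete set. We show that one quantity, a relaxed Jensen gap of the regularizer, governs the number of first-order queries needed in the batch, stochastic and adversarial problems alike.

As a consequence, every batch guarantee for this class of losses carries over to the online setting. Suppose that some batch method has expected error $\varepsilon$ after $N$ exact queries. Then, in normalized units, a branching version of dual averaging has expected average regret $\varepsilon+O(\gamma)$ after $\tilde O(N/\gamma^5)$ rounds, in any dimension. It sees one bounded loss value and one subgradient per round, at its own decision. A similar theorem holds for smooth losses in the Euclidean norm, if the query point may differ from the decision. The results count queries, and the method is not computationally efficient in general.

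## 1 Introduction

Xiao's regularized dual averaging (RDA) method [1] was designed to give online algorithms an ability that batch solvers already had: to use the whole structure of a known regularizer. Its analysis requires the regularizer to be convex. However, the structures that one wants in the end, such as few nonzeros, low rank or integer weights, are not convex. For these, the number of gradients that a batch method needs ranges from constant to exponential in the dimension.

This paper asks whether an online method can exploit *every* regularization structure that a batch method can. The batch method appears to have large advantages. It works on one fixed function, receives exact answers, and may query infeasible points. The online method faces a new function in every round and learns about it only at the point for which it pays.

We prove that, at any fixed accuracy, these advantages are worth at most a logarithmic factor in the number of queries, whatever the regularizer and the dimension. We also identify the quantity that determines the common complexity. We begin with the three problems to be compared.

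### 1.1 Regularized stochastic learning

The learning problem is

$$\underset{w\in W}{\text{minimize}}\quad \mathbf E_z f(w,z)+\Psi(w). \tag{1}$$

The following assumptions hold throughout.

- The set $W\subset\mathbf R^n$ is compact and convex. It carries a continuous function $h$ that is strongly convex with modulus 1 in a norm $\|\cdot\|$, with $h(w_0)=\min_W h=0$ and $\max_W h\le D^2$. Hence $\|w-w_0\|\le\sqrt2D$ on $W$, and the diameter of $W$ is less than $3D$.
- Losses belong to the class $\mathcal F$ of convex $L$-Lipschitz functions on $\mathbf R^n$. In the stochastic and online problems they also satisfy $|f|\le2LD$ on $W$.
- The regularizer $\Psi:W\to[0,\infty]$ is any Borel function with $\inf\Psi=0$.

Guarantees for nonconvex problems often allow the learner a weaker regularizer than its competitor, such as a larger sparsity budget. To cover this, we charge the learner a second regularizer $\Phi$, under the same assumption as $\Psi$. The main case is $\Phi=\Psi$. The *error* of a point $v\in W$ on a loss $f$ is

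$$f(v)+\Phi(v)-\inf_W(f+\Psi). \tag{2}$$

It is always at least $-3LD$, and it is nonnegative when $\Phi=\Psi$.

A *query* at $x$ returns $f(x)$ and a subgradient $g$, or equivalently the tangent $\ell_x(w)=f(x)+\langle g,w-x\rangle$. Methods may be randomized and must work for every choice of subgradients. Let $\mathcal S_T$ be the minimax expected error on $\mathbf E_zf(\cdot,z)$ when one query is made on each of $T$ independent samples.

### 1.2 Regularized online optimization

In round $t$ an adversary chooses $f_t$. It knows the past, but not the learner's current random draw. The learner chooses $v_t\in W$ and receives the answer to a query of $f_t$ at $v_t$. Its regret against a fixed $u\in\operatorname{dom}\Psi$ is

$$R_T(u)=\sum_{t=1}^T\big(f_t(v_t)+\Phi(v_t)\big)-\sum_{t=1}^T\big(f_t(u)+\Psi(u)\big). \tag{3}$$

Let $\mathcal O_T$ be the minimax value of $\sup_u\mathbf ER_T(u)/T$.

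RDA itself can fail here. Let $\Phi=\Psi$ be the indicator of $\{-1,1\}$. The losses $|w-\frac12|$ and $|w+\frac12|$ have the same subgradients at both feasible points, but opposite feasible minimizers. An online method must therefore use loss values as well.

### 1.3 Regularized batch optimization

Let $\mathcal B_N$ be the minimax expected error of a method that makes $N$ queries, anywhere in $\mathbf R^n$, to one fixed $f\in\mathcal F$. Then

$$\mathcal B_{T+1}\le\mathcal S_T\le\mathcal O_T. \tag{4}$$

For the first inequality, query $w_0$ and run the stochastic method on the noiseless loss $f-f(w_0)$. For the second, run the online method and output $v_\tau$ for a uniformly random round $\tau$. Our main result is an approximate converse to (4).

## 2 Branching dual averaging method

Write $\bar\nu$ for the mean of a probability distribution $\nu$. For $H\ge1$, define the *Jensen gap at level $H$* by

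$$J(H)=\sup_{\pi}\ \inf_{\nu\le H\pi}\ \inf_{v\in W}\Big\{\Phi(v)+L\|v-\bar\nu\|-\mathbf E_\nu\Psi\Big\}. \tag{5}$$

Here $\pi$ and $\nu$ range over finitely supported probability distributions on $\operatorname{dom}\Psi$. A small value of $J(H)$ means that every distribution has a part of mass $1/H$ on which Jensen's inequality nearly holds. The function $J$ is nonincreasing. Point masses near minimizers of $\Psi$ show that $J\ge0$, and near-minimizers $v$ of $\Phi$ show that $J\le3LD$.

In the rest of this section we rescale so that $L=D=1$. Fix $0<\delta\le\gamma\le\frac12$ and a finite $\gamma$-net $\Theta$ of the dual unit ball, contained in that ball.

The method maintains finitely many *particles*. A particle has a weight $p>0$, an accumulated dual vector $y$, and a guess $r$ for the competitor's value $\Psi(u)$. Its position is the dual averaging point

$$w(y)=\underset{w\in W}{\operatorname{argmin}}\ \{\langle y,w\rangle+h(w)\}. \tag{6}$$

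Call a pair $(w,r)$ *plausible* if there is a finitely supported distribution $\mu$ on $\{\Psi\le r\}$ with

$$\mu\{u:\langle\theta,u-w\rangle\ge\gamma\}\le\delta\qquad\text{for all }\theta\in\Theta. \tag{7}$$

A plausible $w$ need not be close to $\{\Psi\le r\}$ in norm. It only has to resemble a random point of that set in each fixed direction. This weak requirement is what keeps the dimension out of the bounds.

Suppose that $r>0$ and $(w,r)$ is not plausible. Consider the zero-one matrix with entries $\mathbf 1[\langle\theta,u-w\rangle\ge\gamma]$, whose rows are indexed by $u\in\{\Psi\le r\}$ and columns by $\theta\in\Theta$. It has finitely many distinct rows. By the minimax theorem, there is a distribution $q$ on $\Theta$ with

$$q\{\theta:\langle\theta,u-w\rangle\ge\gamma\}\ge\delta\qquad\text{whenever }\Psi(u)\le r. \tag{8}$$

Thus an implausible particle can make progress toward the unknown competitor by guessing a direction, without making a query.

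> **Algorithm 1** Branching dual averaging
>
> **input:** $\gamma$, $\delta$, a stepsize $\eta>0$, and a sampling rule. Set $\beta=2\gamma^{-2}\ln(1/\delta)$.
>
> **initialize:** one particle with $y=0$ for each $r\in\{\gamma,2\gamma,\dots,\lceil4/\gamma\rceil\gamma\}$, with equal weights that sum to 1.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Replace each particle $(p,y,r)$ for which $(w(y),r)$ is implausible by the children $(p\,q(\theta),\,y-\gamma\theta,\,r)$, where $q$ satisfies (8) and $\theta$ ranges over its support. Treat the children in the same way. Discard descendants that are still implausible after $\lceil2(3\|y\|_*+1)/\gamma^2\rceil$ generations, where $y$ is the vector of the original particle.
> 2. Let $\pi_i$ be the normalized weights and $w_i=w(y_i)$. Use the sampling rule to draw $v_t$, make one query, and form an affine function $A_i$ for each particle.
> 3. Update every particle:
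> $$p_i\leftarrow p_i\exp\big(-\eta(A_i(w_i)+r_i)\big),\qquad y_i\leftarrow y_i+(\eta/\beta)\nabla A_i. \tag{9}$$
>
> **end for**

The sampling rule relies on the fact that plausible pairs inherit the Jensen gap.

**Lemma 1.** *Let $\delta=\gamma/H$, and let $\pi$ be a distribution on finitely many plausible pairs $(w_i,r_i)$. There are a distribution $\nu\le H\pi$ and a point $v\in W$ such that*

$$\Phi(v)+\Big\|v-\sum_i\nu_iw_i\Big\|\le\sum_i\nu_ir_i+J(H)+8\gamma. \tag{10}$$

We use the lemma to peel the population into groups, each represented by one decision.

- Start with $\pi^0=\pi$, and let $|\cdot|$ denote total mass. For $j=1,2,\dots$, apply Lemma 1 to $\pi^{j-1}/|\pi^{j-1}|$ to obtain $(\nu^j,v^j)$. Set $a_j=|\pi^{j-1}|/(2H)$ and $\pi^j=\pi^{j-1}-a_j\nu^j\ge0$.
- Stop at the first $K$ with $|\pi^K|\le\gamma$, and let $a=\sum_{j\le K}a_j$.
- Draw $j$ with probability $a_j/a$ and play $v_t=v^j$. If $\ell$ is the observed tangent, set

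$$A_i=\frac{a\,\nu_i^j}{\pi_i}\,(\ell+5). \tag{11}$$

The constant 5 makes these estimates nonnegative on $W$.

## 3 Regret bounds and convergence rates

We return to general $L$ and $D$. The first theorem bounds the regret by the Jensen gap.

**Theorem 1.** *Let $H\ge1$, $0<\gamma\le\frac12$, and*

$$T\ge H\gamma^{-4}\ln(1/\gamma)\ln(H/\gamma).$$

*Under the assumptions of Section 1.1, Algorithm 1 with $\delta=\gamma/H$, the rule (11), and a stepsize depending only on $H,\gamma,T$ satisfies, for every $u\in\operatorname{dom}\Psi$,*

$$\mathbf ER_T(u)\le\big(J(H)+101\,\gamma LD\big)\,T.$$

The second theorem says that a batch method cannot do appreciably better than $J(H)$ until its number of queries is comparable to $H$.

**Theorem 2.** *For all $N\ge0$ and $H\ge1$,*

$$\mathcal B_N\ge J(H)-6LD\,\frac{N+1}{H}.$$

*If $\Phi=\Psi$, then also $\mathcal B_N\ge\big(1-\frac{N+1}{H}\big)J(H)$.*

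Together they give the main result.

**Corollary 3.** *For all $T\ge3$ and $H,H'\ge1$,*

$$J(H')-6LD\frac{T+2}{H'}\ \le\ \mathcal B_{T+1}\le\mathcal S_T\le\mathcal O_T\ \le\ J(H)+101\,LD\Big(\frac{H\ln^2(HT)}{T}\Big)^{1/4}. \tag{12}$$

*Moreover, for all $N\ge0$ and $0<\gamma\le\frac12$,*

$$\mathcal O_T\le\mathcal B_N+107\,\gamma LD\qquad\text{whenever}\qquad T\ge\frac{N+1}{\gamma^5}\,\ln\frac1\gamma\,\ln\frac{N+1}{\gamma^2}. \tag{13}$$

For the upper bound in (12), take $\gamma=(H\ln^2(HT)/T)^{1/4}$ in Theorem 1. If this exceeds $\frac12$, always playing a near-minimizer of $\Phi$ suffices. For (13), take $H=(N+1)/\gamma$ in both theorems.

For fixed $\gamma$, then, $O(N\ln N)$ adversarial rounds do the work of $N$ exact batch queries. The constant depends on neither the regularizer nor the dimension. By (12), the complexity of a particular regularizer can be found by estimating $J$. Here are some examples with $\Phi=\Psi$. The last two are proved in Appendix D.

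- *Convex regularizers.* Jensen's inequality gives $J(1)=0$.

- *The minimum of $m$ convex regularizers.* One of them attains the minimum on a set of mass at least $1/m$. Conditioning on that set gives $J(m)=0$.

- *Mixed-integer weights.* Let $\Psi$ be a convex function plus the constraint that $d$ specified coordinates are integers. Then $J(2^d)=0$. So $2^d\cdot\mathrm{poly}(d,1/\gamma)$ rounds give average regret $\gamma LD$, however many continuous variables and feasible integer points there are. For the constraint $\{0,1\}^d$ in the Euclidean norm, $J(2^{d-1})\ge L/(2\sqrt d)$, so the factor $2^d$ is necessary up to a polynomial in $d$.

- *Low rank.* Let $W$ be the unit Frobenius ball of matrices with at least $2k$ rows and columns, and let $\Psi$ impose rank at most $k$. For an absolute constant $c>0$,
$$J(H)\le L\Big(\frac{36k^2}{\ln H}\Big)^{1/4}\ \text{ for }H>1,\qquad J(H)\ge\frac L4\ \text{ for }1\le H\le\frac{e^{ck^2}}{16}.$$
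For accuracy a small fixed multiple of $L$ and large $k$, all three problems therefore have complexity $\exp(\Theta(k^2))$, whatever the size of the matrices.

Smoothness can make the batch problem much easier, and (13) does not transfer a guarantee that holds only for smooth losses. The next theorem does. Let $\mathcal F_M$ be the set of functions in $\mathcal F$ with $M$-Lipschitz gradient.

**Theorem 4.** *Let the norm be Euclidean and $M>0$. Suppose that some batch method with $N$ queries has expected error at most $\varepsilon$ on every $f\in\mathcal F_M$. Let $0<\gamma\le\frac12$ and*

$$\Gamma=\frac1\gamma\Big(1+\frac{L}{MD}\Big),\qquad T\ge(N+1)\,\Gamma^6\ln\big((N+1)\Gamma\big).$$

*Then Algorithm 1 has a choice of parameters and sampling rule, with one query per round at a point that may differ from $v_t$, such that*

$$\mathbf ER_T(u)\le(\varepsilon+C\gamma LD)\,T$$

*for every $u\in\operatorname{dom}\Psi$ and all losses $f_t\in\mathcal F_M$ with $|f_t|\le2LD$ on $W$. Here $C$ is an absolute constant.*

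Strongly convex losses of the form $f+\frac\sigma2\|\cdot\|^2$ with $f\in\mathcal F_M$ are covered as well. One moves the quadratic term into both regularizers and subtracts constants.

These results have two main limitations. First, we do not claim that the powers of $\gamma$ are optimal. For convex $\Psi$, (12) gives regret $\tilde O(T^{3/4})$, whereas RDA has $O(\sqrt T)$. Second, the population can be exponentially large, and finding the objects in (7), (8) and (10) can be computationally hard.

## 4 Related work

The step (6) and inequality (14) below come from Nesterov's dual averaging [2], on which RDA [1] is built. Srebro, Sridharan and Tewari [3] showed that mirror descent is nearly optimal for general convex problems. For nonconvex composite problems, one line of work measures regret by stationarity [4, 5], whereas (3) compares with a global minimizer.

Global guarantees are known for particular structures. For example, sparse optimization under a condition-number assumption is treated in [6], and online sparse regression in [7]. Suggala and Netrapalli [8] obtain $O(\sqrt T)$ regret for general Lipschitz nonconvex losses. Their method sees each loss in full, and its bound is polynomial in the dimension. Hazan and Koren [9] show that an optimization oracle does not in general make online learning computationally efficient.

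The closest batch results are the centerpoint methods of Basu and Oertel [10] and the information complexity bounds for mixed-integer convex optimization in [11]. These concern a fixed objective. They depend logarithmically on the accuracy and polynomially on the continuous dimension. Our mixed-integer example uses the centerpoint argument of [10].

Kerger, Molinaro, Jiang and Basu [12] convert any exact first-order method into one that tolerates inexact answers, and they allow nonconvex feasible sets. Their additional error is proportional to the number of queries. Combined with mini-batching, this gives a sample size cubic in $N$ for a fixed objective. The bound (13) is nearly linear in $N$, holds against an adversary, and uses feedback only at the decisions.

Foster, Rakhlin, Sekhari and Sridharan [13] give general upper and lower bounds for adversarial decision making. Their upper bound contains the logarithm of the number of decisions, which is of order $n$ or more after a general $W$ is discretized. Their lower bound is statistical and does not compare with noiseless optimization. Here branching replaces that logarithm by $\beta$, and Theorem 2 supplies the comparison.

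Several ingredients are borrowed. The sets $\{\bar\nu:\nu\le H\pi\}$ are the zonoid regions of Koshevoy and Mosler [14]. The alternative between (7) and (8) is similar to one in Feldman's characterization of statistical query complexity [15]. The weight update is that of Auer et al. [16]. Loss estimates that lie below the loss but are accurate on average are inspired by Bubeck, Lee and Eldan [17]. Appendix C chooses its sampling rule by a minimax argument in the spirit of [18], and uses a greedy construction like that of Bădoiu and Clarkson [19].

## Appendix A. Proof of Theorem 1

In Appendices A–C we take $L=D=1$.

### A.1 Proof of Lemma 1

The set $\Theta$ is a $\gamma$-net and $W$ has diameter less than 3. So (7) implies

$$\mu\{u:\langle\theta,u-w\rangle\ge4\gamma\}\le\delta\qquad\text{whenever }\|\theta\|_*\le1. \tag{7'}$$

Let $\mu_i$ witness the plausibility of $(w_i,r_i)$. Put $\tilde\pi(i,u)=\pi_i\mu_i(u)$, and let $\pi'$ be its marginal on $u$. By (5), there are $\nu'\le H\pi'$ and $v$ with

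$$\Phi(v)+\|v-\overline{\nu'}\|\le\mathbf E_{\nu'}\Psi+J(H)+\gamma.$$

Define $\tilde\nu(i,u)=\tilde\pi(i,u)\nu'(u)/\pi'(u)$, and let $\nu$ be its marginal on $i$. Then $\tilde\nu\le H\tilde\pi$, so $\nu\le H\pi$. Also $\mathbf E_{\nu'}\Psi\le\sum_i\nu_ir_i$. For $\|\theta\|_*\le1$, (7') gives

$$\mathbf E_{\tilde\nu}\langle\theta,u-w_i\rangle\le4\gamma+3H\delta=7\gamma.$$

Hence $\|\overline{\nu'}-\sum_i\nu_iw_i\|\le7\gamma$, and (10) follows. ∎

### A.2 Regret for a general sampling rule

Adding the same constant to all losses does not change the regret, and we do so when convenient. Say that a sampling rule has *accuracy* $\varepsilon'$ and *variance* $V$ if the following hold for every plausible population and every admissible loss $f$. Expectations are over the rule's draw.

- **(R1)** $A_i(w_i)\ge0$, and $\mathbf EA_i\le f$ on $W$, for every $i$.
- **(R2)** $\mathbf E[f(v)+\Phi(v)]\le\sum_i\pi_i\big(\mathbf EA_i(w_i)+r_i\big)+\varepsilon'$.
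- **(R3)** $\sum_i\pi_i\mathbf EA_i(w_i)^2\le V$, and $\mathbf E\|\nabla A_i\|_*^2\le\beta V$ for every $i$.

**Proposition 5.** *If $V\ge50$ and $\eta=\sqrt{\beta/(VT)}$, then Algorithm 1 with such a rule satisfies*

$$\mathbf ER_T(u)\le(\varepsilon'+\gamma)T+4\sqrt{\beta VT}.$$

*Proof.* We may assume $\Psi(u)\le4$. Otherwise any $u'$ with $\Psi(u')\le1$ costs no more than $u$ in every round. Let $r$ be the smallest initial level with $r\ge\Psi(u)$. Then $r\le\Psi(u)+\gamma$. All levels lie in $(0,5]$.

Define

$$e(y)=\langle y,u\rangle+h(u)-\min_{w\in W}\{\langle y,w\rangle+h(w)\}.$$

Then $0\le e(y)\le3\|y\|_*+1$. By strong convexity, the objective in (6) exceeds its minimum by at least $\frac12\|w-w(y)\|^2$. It follows that

$$e(y+y')\le e(y)+\langle y',u-w(y)\rangle+\tfrac12\|y'\|_*^2. \tag{14}$$

We compare the two sums

$$P=\sum_ip_i,\qquad Z=\sum_{i:\,r_i=r}p_i\exp(-\beta e(y_i)).$$

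Always $Z\le P$. Initially $P=1$ and $\ln Z\ge-\beta-\ln(5/\gamma)\ge-2\beta$.

*Branching does not increase $P$ or decrease $Z$.* The statement about $P$ is clear. For a particle of level $r$ at position $w$, call a child *good* if its direction satisfies $\langle\theta,u-w\rangle\ge\gamma$. By (8), the good children receive at least a fraction $\delta$ of the weight. By (14), each of them has $e$ smaller than its parent's by at least $\gamma^2/2$. Since $\exp(\beta\gamma^2/2)=1/\delta$, the good children together contribute at least as much to $Z$ as the parent did.

It remains to check that no descendant reached entirely through good children is discarded. At the generation limit, such a descendant has $e\le0$. If it were implausible, it would have a good child with $e<0$, which is impossible. This proves the claim, and it also shows that the population is never empty.

*The update (9).* By (14) and the affinity of $A_i$, the term of particle $i$ in $Z$ is multiplied by at least

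$$\exp\Big(-\eta\big(A_i(u)+r\big)-\frac{\eta^2}{2\beta}\|\nabla A_i\|_*^2\Big).$$

The particles' shares of $Z$ are determined before the draw. Jensen's inequality, (R1) and (R3) therefore give, conditionally on the past and on $f_t$,

$$\mathbf E\,\Delta\ln Z\ge-\eta\big(f_t(u)+\Psi(u)+\gamma\big)-\tfrac12\eta^2V.$$

For $P$ we use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with $(A_i(w_i)+r_i)^2\le2A_i(w_i)^2+50$. By (R2) and (R3),

$$\mathbf E\,\Delta\ln P\le-\eta\big(\mathbf E[f_t(v_t)+\Phi(v_t)]-\varepsilon'\big)+\eta^2(V+25).$$

Sum over the rounds and use $Z\le P$ and $V\ge50$. This gives

$$\mathbf ER_T(u)\le(\varepsilon'+\gamma)T+2\beta/\eta+2\eta VT,$$

which is the claim. ∎

To avoid questions of measurable selection, one may round each observed answer to a sufficiently fine finite grid. The method then has finitely many histories, and (R1)–(R3) change by arbitrarily small amounts.

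### A.3 The rule (11)

Add 5 to the loss, so that $3\le f\le7$ on $W$. Let $\ell_j$ be the tangent of this shifted loss at $v^j$. Then $0\le\ell_j\le f\le7$ on $W$. Since $|\pi^j|=(1-\frac1{2H})^j$, the peeling satisfies

$$K\le4H\ln(1/\gamma),\qquad1-\gamma\le a\le1,\qquad\sum_ja_j\nu^j\le\pi,\qquad\nu^j\le(H/\gamma)\,\pi.$$

*(R1).* We have $\mathbf EA_i=\sum_j(a_j\nu_i^j/\pi_i)\ell_j$. The coefficients are nonnegative and sum to at most 1, so $\mathbf EA_i\le f$ on $W$.

*(R2).* Put $Y=\mathbf E[f(v)+\Phi(v)]-J(H)-8\gamma$. By (10), $Y\le7+5=12$. Since $\ell_j(w)\ge f(v^j)-\|w-v^j\|$, (10) also gives

$$\sum_i\pi_i\big(\mathbf EA_i(w_i)+r_i\big)\ge\sum_ja_j\Big(\ell_j\Big(\sum_i\nu_i^jw_i\Big)+\sum_i\nu_i^jr_i\Big)\ge aY\ge Y-12\gamma.$$

So the accuracy is $\varepsilon'=J(H)+20\gamma$.

*(R3).* We have

$$\sum_i\pi_i\mathbf EA_i(w_i)^2\le49\sum_j\sum_i\nu_i^j\,\frac{a_j\nu_i^j}{\pi_i}\le49K,\qquad\mathbf E\|\nabla A_i\|_*^2\le\sum_j\frac{a_j\nu_i^j}{\pi_i}\cdot\frac{\nu_i^j}{\pi_i}\le\frac H\gamma.$$

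So we may take $V=200H\ln(1/\gamma)$.

Now $\beta V=400H\gamma^{-2}\ln(1/\gamma)\ln(H/\gamma)\le400\gamma^2T$. Proposition 5 gives $\mathbf ER_T(u)\le(J(H)+21\gamma+80\gamma)T$. ∎

## Appendix B. Proof of Theorem 2

Fix $\pi$ as in (5), and let $J_\pi$ be the value of the two inner infima. We may assume $J_\pi>-3$, because $J(H)\ge0$. Define

$$s(\theta)=\max_{\nu\le H\pi}\mathbf E_{u\sim\nu}\big[\langle\theta,u\rangle+\Psi(u)\big],\qquad f(x)=\max_{\|\theta\|_*\le1}\{\langle\theta,x\rangle-s(\theta)\}.$$

By the bilinear minimax theorem, $f(x)=\min_{\nu\le H\pi}\{\|x-\bar\nu\|-\mathbf E_\nu\Psi\}$. Hence $f+\Phi\ge J_\pi$ on $W$.

For $u$ in the support of $\pi$, let

$$f_u(x)=\max_{\|\theta\|_*\le1}\Big\{\langle\theta,x\rangle-\max\big(s(\theta),\ \langle\theta,u\rangle+\Psi(u)\big)\Big\}.$$

Then $f_u\in\mathcal F$, $f_u\le f$, and $f_u(u)+\Psi(u)\le0$.

Fix a measurable choice of maximizers $\theta_x$ in the definition of $f(x)$. Say that $x$ *exposes* $u$ if $\langle\theta_x,u\rangle+\Psi(u)>s(\theta_x)$. The points exposed by a given $x$ have mass less than $1/H$. Otherwise, conditioning $\pi$ on them would give a distribution $\nu\le H\pi$ that contradicts the definition of $s(\theta_x)$.

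If $x$ does not expose $u$, then $f_u(x)=f(x)$, and $\theta_x$ attains the maximum defining $f_u(x)$. So $\theta_x$ is a subgradient of $f_u$ at $x$, and we let the oracle for $f_u$ return it.

Run any batch method on $f$ with the subgradients $\theta_x$, and independently draw $u\sim\pi$. With probability at least $1-(N+1)/H$, neither the $N$ queries nor the output $v$ expose $u$. On this event, the run on $f_u$ with the same random seed is identical, and its error is at least

$$f_u(v)+\Phi(v)=f(v)+\Phi(v)\ge J_\pi.$$

Off this event the error is at least $-3$, and at least $0$ if $\Phi=\Psi$. Average over $u$, use $J_\pi\le3$, and take the supremum over $\pi$. This gives both bounds. ∎

## Appendix C. Proof of Theorem 4

After rescaling, let $\rho$ be the reciprocal of the smoothness constant, so that $\Gamma=(1+\rho)/\gamma$. The loss $f=0$ shows that $\varepsilon\ge0$. We may assume $\varepsilon\le3$, since otherwise a near-minimizer of $\Phi$ suffices. Set $\delta=\gamma/(14(N+1))$. We construct a sampling rule for Proposition 5.

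**Step 1: what a batch method must find.** Fix $F\in\mathcal F_M$ and put $c=\inf_W(F+\Phi)$. Run the batch method on $F$. Let $Q$ be the law of a point chosen uniformly among its $N$ queries and its output. We claim that, for every plausible $(w,r)$ and every $g\in\mathbf R^n$,

$$Q\Big\{x:\ \ell_x(w)+r+\tfrac\rho2\|\nabla F(x)-g\|^2\ge c-\varepsilon-5\gamma\Big\}\ge\delta. \tag{15}$$

Take $u$ with $\Psi(u)\le r$, and put $b=c-r-\varepsilon-\gamma$. Define $G$ through its convex conjugate:

$$G^*(\theta)=\max\Big\{F^*(\theta),\ \langle\theta,u\rangle-b+\tfrac\rho2\|\theta-g\|^2\Big\}.$$

Both terms are closed and $\rho$-strongly convex, and $\operatorname{dom}G^*=\operatorname{dom}F^*$ lies in the unit ball. Hence $G\in\mathcal F_M$. Also $G\le F$ and $G(u)\le b$.

Say that $x$ exposes $u$ if $\ell_x(u)+\frac\rho2\|\nabla F(x)-g\|^2>b$. For $\theta=\nabla F(x)$ we have $\ell_x(u)=\langle\theta,u\rangle-F^*(\theta)$. So if $x$ does not expose $u$, then $G^*(\theta)=F^*(\theta)$, and $G$ and $F$ have the same value and gradient at $x$.

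Let $p$ be the probability that one of the $N+1$ points of the run exposes $u$. If none does, the run on $G$ is identical and has error at least $c-(b+r)=\varepsilon+\gamma$. The guarantee on $G$ therefore gives

$$\varepsilon\ge(1-p)(\varepsilon+\gamma)-3p,$$

so $p\ge\gamma/7$. Thus $x\sim Q$ exposes $u$ with probability at least $2\delta$.

Finally, draw $u$ independently from the distribution in (7). By (7'), the event $\ell_x(u)\ge\ell_x(w)+4\gamma$ has probability at most $\delta$. This proves (15).

**Step 2: a good plan for a known loss.** Shift the online losses so that they belong to

$$\mathcal G=\{f\in\mathcal F_M:\ 4\rho\le f\le4\rho+4\text{ on }W\}.$$

Fix a plausible population $(\pi_i,w_i,r_i)$, and set $m=\lceil16\Gamma^2\rceil$ and $K=\lceil\Gamma m/\delta\rceil$. A *plan* consists of:

- a decision $v\in\operatorname{dom}\Phi$ and query points $x_1,\dots,x_K$;
- for each $i$, a set $I_i\subseteq\{1,\dots,K\}$ that is empty or has $m$ elements;
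- vectors $d_{ij}$ for $j\in I_i$, with $\|d_{ij}\|\le2\rho$ and $\sum_{j\in I_i}d_{ij}=0$.

With tangents taken to $f$, the *cost* of the plan on $f$ is

$$f(v)+\Phi(v)-\sum_i\pi_i\bigg(r_i+\frac1m\sum_{j\in I_i}\Big[\ell_{x_j}(w_i+d_{ij})-\frac{\|d_{ij}\|^2}{2\rho}\Big]\bigg). \tag{16}$$

We show that every $F\in\mathcal G$ has a plan of cost at most $\varepsilon+12\gamma$. Choose $v$ with $F(v)+\Phi(v)\le c+\gamma$, and draw $x_1,\dots,x_K$ independently from $Q$.

Each particle $i$ scans these points in order. It accepts a point if the event in (15) holds for $(w_i,r_i)$, where $g$ is the average of the gradients that it has accepted so far, and initially $g=0$. It stops after $m$ acceptances. On an infinite sequence of draws, this would take at most $m/\delta$ draws in expectation. By Markov's inequality, it fails to finish within $K$ draws with probability at most $1/\Gamma$. In that case set $I_i=\emptyset$.

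Otherwise let $I_i$ be the set of accepted indices. Let $\theta_1,\dots,\theta_m$ be the accepted gradients, with running averages $\bar\theta_l$ and $\bar\theta_0=0$. Set $d_{ij}=\rho(\nabla F(x_j)-\bar\theta_m)$. The large parenthesis in (16) then equals

$$\frac1m\sum_{j\in I_i}\big(\ell_{x_j}(w_i)+r_i\big)+\frac\rho{2m}\sum_{l=1}^m\|\theta_l-\bar\theta_m\|^2.$$

We have the identity

$$\sum_{l=1}^m\|\theta_l-\bar\theta_m\|^2=\sum_{l=1}^m\Big(1-\frac1l\Big)\|\theta_l-\bar\theta_{l-1}\|^2,$$

and $\|\theta_l-\bar\theta_{l-1}\|\le2$. By the acceptance condition, the parenthesis is at least

$$c-\varepsilon-5\gamma-\frac{2\rho(1+\ln m)}m\ \ge\ c-\varepsilon-6\gamma.$$

So a particle that finishes contributes at most $\pi_i(\varepsilon+7\gamma)$ to the cost. One that fails contributes at most $\pi_i(c+\gamma)\le5\pi_i(1+\rho)$. The expected cost is at most $\varepsilon+12\gamma$, and some plan attains this bound.

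**Step 3: one random plan for all losses.** The set $\mathcal G$ is convex. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence of values and gradients. The cost of each plan is affine and continuous in $f$.

By Step 2, the open sets on which individual plans cost less than $\varepsilon+13\gamma$ cover $\mathcal G$, so finitely many of them do. The minimax theorem then gives a distribution on these finitely many plans whose expected cost is at most $\varepsilon+13\gamma$ for every $f\in\mathcal G$.

**Step 4: the sampling rule.** Draw a plan from this distribution and play its decision $v$. Draw $j$ uniformly from $\{1,\dots,K\}$ and query $x_j$. For $j\in I_i$, define

$$\tilde\ell_{ij}(w)=\begin{cases}\ell_{x_j}(w+d_{ij})&\text{if }\ell_{x_j}(w_i+d_{ij})\ge2\rho,\\ 2\rho&\text{otherwise,}\end{cases}\qquad A_i=\frac Km\Big(\tilde\ell_{ij}-\frac{\|d_{ij}\|^2}{2\rho}\Big).$$

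For $j\notin I_i$, set $A_i=0$.

On $W$ we have $f(w+d_{ij})\ge2\rho$. So in both cases of the definition,

$$\tilde\ell_{ij}(w)\le f(w+d_{ij})\le f(w)+\langle\nabla f(w),d_{ij}\rangle+\frac{\|d_{ij}\|^2}{2\rho}.$$

The shifts sum to zero and $f\ge0$ on $W$, so $\mathbf EA_i\le f$. Also $A_i(w_i)\ge0$, because $\|d_{ij}\|^2/(2\rho)\le2\rho$. This is (R1).

Passing to $\tilde\ell_{ij}$ can only increase the value at $w_i$. Hence Step 3 gives (R2) with $\varepsilon'=\varepsilon+13\gamma$.

The function $A_i$ is nonzero with probability at most $m/K$. It satisfies $A_i(w_i)\le(K/m)(6\rho+4)$ and $\|\nabla A_i\|\le K/m$. So (R3) holds with

$$V=36(1+\rho)^2K/m=O\big((N+1)(1+\rho)^2\,\Gamma/\gamma\big).$$

Since $\beta=O\big(\gamma^{-2}\ln((N+1)\Gamma)\big)$ and $(1+\rho)^2\gamma^{-5}\le\Gamma^5$, the assumption on $T$ gives $\beta V=O(\gamma^2T)$. Proposition 5 completes the proof. ∎

## Appendix D. The examples

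**Mixed-integer weights.** We use Doignon's theorem [20]: if every $2^d$ members of a finite family of convex sets in $\mathbf R^d$ share an integer point, then all members do.

Project $\pi$ onto the integer coordinates. Consider the convex hulls of the subsets of its support that have mass greater than $1-2^{-d}$. By the union bound, any $2^d$ of these subsets share a support point. So all the hulls share an integer point $\zeta$.

Every closed halfspace containing $\zeta$ has mass at least $2^{-d}$. Otherwise, the support points outside it would form one of the subsets above, and their hull would miss $\zeta$. Conditioning on such halfspaces shows that no hyperplane strictly separates $\zeta$ from the projection of the compact convex set $\{\bar\nu:\nu\le2^d\pi\}$. Thus some $\nu\le2^d\pi$ has a mean whose specified coordinates equal $\zeta$. Taking $v=\bar\nu$ and applying Jensen's inequality to the convex part of $\Psi$ gives $J(2^d)=0$.

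For the lower bound, let $\pi$ be uniform on $\{0,1\}^d$ and $\nu\le2^{d-1}\pi$. Each vertex $v$ has $\nu(v)\le\frac12$. Hence $\|v-\bar\nu\|_1=\mathbf E_\nu\|v-u\|_1\ge\frac12$, and $\|v-\bar\nu\|_2\ge1/(2\sqrt d)$.

**Low rank, upper bound.** We use an energy-increment argument. Put $\tau=1/\ln H$. Among the distributions on the support of $\pi$, let $\nu$ maximize

$$\|\bar\nu\|^2-\tau\ln\max_u\frac{\nu(u)}{\pi(u)}.$$

Comparison with $\pi$ gives $\nu\le H\pi$. If $\nu_E$ denotes $\nu$ conditioned on an event $E$ of positive mass, then maximality gives $\|\bar\nu_E\|^2\le\|\bar\nu\|^2+\tau\ln(1/\nu(E))$. So every partition into two events satisfies

$$\sum_E\nu(E)\|\bar\nu_E-\bar\nu\|^2\le\tau\ln2.$$

Partitioning by the sign of $\langle X,u-\bar\nu\rangle$ gives $\mathbf E_\nu|\langle X,u-\bar\nu\rangle|\le\|X\|\sqrt{\tau\ln2}$ for every matrix $X$.

Let $\Pi$ compress a matrix to the leading $2k$ left and right singular vectors of $\bar\nu$. Average the last inequality over a standard Gaussian $X$ in the range of $\Pi$, which has dimension $4k^2$. This gives

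$$\mathbf E_\nu\|\Pi(u-\bar\nu)\|\le\alpha,\qquad\text{where }\alpha=3k\sqrt\tau.$$

Each $\Pi u$ has rank at most $k$. So the singular values of $\bar\nu$ satisfy $\sum_{k<j\le2k}\sigma_j^2\le\alpha^2$, and in particular $\sigma_{2k}\le\alpha/\sqrt k$. The nuclear norm of $\bar\nu$ is at most $\sqrt k$, so $\sum_{j>2k}\sigma_j^2\le\alpha$. The rank-$k$ truncation $v$ of $\bar\nu$ therefore satisfies

$$\|v-\bar\nu\|^2\le\min(1,\alpha^2+\alpha)\le2\alpha,$$

which is the stated bound.

**Low rank, lower bound.** Let $k\ge2$, since the range of $H$ is empty for $k=1$ when $c$ is small. Let $u$ be $k^{-1/2}$ times the orthogonal projection onto a uniformly random $k$-dimensional subspace of $\mathbf R^{2k}$, padded with zeros, and let $\pi$ be its law. The mean is $\bar\pi=I_{2k}/(2\sqrt k)$, which is at distance $\frac12$ from the matrices of rank at most $k$.

We use concentration on the rotation group [21, Chapter 5]. For $l\ge4$, a function on $SO(l)$ that is $\lambda$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $\exp(-c'lt^2/\lambda^2)$, where $c'>0$ is an absolute constant.

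For $\|X\|=1$, the quantity $\langle X,u\rangle$ is a $2k^{-1/2}$-Lipschitz function of the rotation that defines the subspace. It therefore exceeds its mean by $\frac18$ with probability at most $e^{-ck^2}$. If $H\le e^{ck^2}/16$, every $\nu\le H\pi$ then satisfies

$$\|\bar\nu-\bar\pi\|\le\tfrac18+2He^{-ck^2}\le\tfrac14.$$

Rounding $u$ to an arbitrarily fine finite net of feasible matrices makes $\pi$ finitely supported and changes these means arbitrarily little. Hence $J(H)\ge L/4$. ∎
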